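\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dec}{\mathrm{dec}}

\title{Exact Boosted Regression Trees over Acyclic Joins:\\ Faster Algorithms and a Conditional Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy least-squares boosting can be run on an acyclic join without computing the join, but the known general methods compare every new tree node with every earlier leaf. For $m$ trees with $L$ leaves and tables with $n$ rows, this costs $n(mL)^2$ or more. We study when the exponent $2$ is necessary. Fix a connected acyclic schema with $\tau\ge2$ tables and a constant number of features, and allow row weights. For two tables we compute the exact greedy model in time $\tO(n\cdot mL)$, and this exponent is optimal under the Strong Exponential Time Hypothesis (SETH). For hierarchical schemas we compute it in time $\tO(n(mL)^{2-1/\tau})$. Under the combinatorial clique conjecture, combinatorial algorithms need exponent at least $5/4$ whenever $\tau\ge3$, and exponent $2$ on every non-hierarchical schema. Under SETH, the best exponent of any algorithm tends to $2$ as the numbers of tables and features grow, even without weights. The lower bounds apply to the output of the greedy algorithm, however it is computed. They rest on a construction that steers greedy boosting through a prescribed sequence of trees by adding $O(mL)$ weighted rows.
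\end{abstract}

\section{Introduction}

Training data is often stored as tables $T_1,\dots,T_\tau$ with at most $n$ rows each. The design matrix $J=T_1\Join\cdots\Join T_\tau$ can have $n^\tau$ rows. A relational algorithm trains a model on $J$ while working on the tables. Ideally it returns the same model as the standard algorithm, in about the time that the standard algorithm needs for one table with $n$ rows.

Least-squares boosting~\cite{friedman} grows $m$ regression trees greedily, each with at most $L$ leaves. Each tree is fitted to the residuals left by its predecessors. On a single table the residuals are stored in a column, so the last tree costs no more than the first. On a join there is one residual for every row of $J$, and no table has room for them.

Cromp, Samadian and Pruhs~\cite{csp} therefore recompute sums of residuals from the earlier leaves. Their exact algorithm uses $O(m^2L^3\tau)$ SumProd queries for the $m$-th tree, and their sketching algorithm uses $O(mL^2\tau)$. Even the latter makes about $(mL)^2$ passes over the tables in total. The JoinBoost system~\cite{joinboost} avoids this growth when there is one fact table. With several fact tables it does so by restricting the splits that a tree may use, which changes the model. This leaves a basic question. For which joins can the unrestricted greedy model be computed with a constant number of passes per leaf, and for which is the quadratic cost unavoidable?

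We answer this question for connected acyclic schemas with a constant number of features, up to logarithmic factors and under standard hypotheses. Write the running time as $\tO(n(mL)^e)$. Our bounds on the exponent $e$ are as follows.

\begin{center}
\begin{tabular}{llll}
\toprule
Schema & Algorithm & Lower bound & Hypothesis and scope\\
\midrule
two tables & $1$ & $1$ & SETH; all algorithms\\
hierarchical, $\tau\ge3$ & $2-1/\tau$ & $5/4$ & clique conjecture; combinatorial algorithms\\
not hierarchical & $2$ & $2$ & clique conjecture; combinatorial algorithms\\
any, $\tau\ge\tau_0(\epsilon)$ & $2$ & $2-\epsilon$ & SETH; all algorithms\\
\bottomrule
\end{tabular}
\end{center}

The first three lower bounds use weighted rows and at most nine features. The last uses unit weights and a number of features that depends on $\epsilon$. All four hold for $m=4$, for constant $L$, and for every trade-off in between. They hold for every way of breaking ties, and even if only the splits have to be output. They are proved for learning rate $1$, as in~\cite{csp}, and with join columns that are not themselves features. We do not determine the exact exponent in the second row, and we make no claim about approximate models.

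The main difficulty is in the lower bounds. It is not enough to show that sums of residuals are hard to compute for some ensemble. The greedy algorithm might never produce that ensemble, and its choices might be predictable without those sums. Section~\ref{sec:steer} removes both objections. Given a join and a sequence of trees, we add a few rows that force greedy boosting to apply those trees to the join. One further level of splits then reveals the desired information about the residuals. The construction adds two features and uses numbers with only $O(\log n)$ bits, even when it runs for polynomially many rounds.

\subsection{Preliminary}

\subsubsection{Joins and SumProd Queries}

A \emph{schema} specifies $\tau$ tables and their join columns, each of which occurs in at least two tables. It is \emph{connected} if any two tables are linked by a chain of shared columns. It is \emph{hierarchical} if, for any two join columns, the sets of tables containing them are nested or disjoint. Acyclicity is recalled in Appendix~\ref{app}.

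An instance also has $d$ \emph{feature} columns in total, each belonging to one table. One table has a label column $y$ and a positive weight column $w$. Trees split only on features; to allow splits on a join column, copy it into a feature. Tables may have repeated rows. A row $x$ of $J$ is a choice of one row from each table such that the choices agree on the join columns. For a table row $\rho$, we write $\rho\Join J$ for the rows of $J$ that use $\rho$. The total weight of a set $S$ is $w(S)$. A row or partial row that has no weight column has weight $1$.

The schema and $d$ are constants, and all entries are integers with $O(\log n)$ bits. The notation $\tO$ hides a power of $\log(nmL)$ that may depend on the schema and on $d$. A \emph{box} restricts each feature to an interval.

\begin{lemma}[\cite{faq}]\label{lem:pass}
On an acyclic schema, suppose that every table row is assigned a number, and let $\phi(x)$ be the product of the numbers of the table rows that form $x$. The sums $\sum_{x\in\rho\Join J}\phi(x)$, for all table rows $\rho$, can be computed with $\tO(n)$ operations.
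\end{lemma}

We call this grouped SumProd query a \emph{pass}. The indicator of a box has the product form required of $\phi$, also after multiplication by $w$ or by $wy$.

\subsubsection{Greedy Boosting}

The input includes the number $m$ of trees and their depth $h$, and $L=2^h$. Initially the residual is $r=y$. Each round grows one tree from the root, which holds all of $J$. A \emph{split} of a node holding the rows $S$ is a feature $f$ and an integer $\theta$ such that the left side $S_0=\{x\in S:x_f<\theta\}$ and the right side $S_1=S\setminus S_0$ are nonempty. Its cost is
\begin{equation}\label{eq:cost}
\min_{\mu_0,\mu_1}\sum_{i=0}^1\sum_{x\in S_i}w(x)(r(x)-\mu_i)^2
=\sum_{x\in S}w(x)r(x)^2-\sum_{i=0}^1\frac{\big(\sum_{x\in S_i}w(x)r(x)\big)^2}{w(S_i)} .
\end{equation}
We call the last sum the \emph{score}. A node is a leaf if it has depth $h$ or has no split. Every other node takes a split of minimum cost. The value of a leaf is the weighted mean of its residuals, and at the end of the round it is subtracted from them.

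To put upper and lower bounds in the same word RAM model, we use fixed-point arithmetic: leaf values are rounded to the nearest integer. Scaling the labels gives any inverse polynomial precision. A rounded mean is at least as good as the value $0$, so the total squared error never increases. Hence residuals and leaf values have $O(\log n)$ bits, and scores can be compared exactly. Without rounding, our lower bounds hold unchanged and our upper bounds count arithmetic operations. \emph{Exact boosting} is the problem of outputting the trees of a run of this procedure.

\subsubsection{Range Trees and Hypotheses}

\begin{lemma}[Range trees~\cite{bentley}]\label{lem:range}
For $s$ points in constant dimension, one can construct in time $\tO(s)$ a family of \emph{canonical subsets} such that each point lies in $\tO(1)$ of them. The points in any box $B$ form the disjoint union of a family $\dec(B)$ of $\tO(1)$ canonical subsets, which can be found in time $\tO(1)$.
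\end{lemma}

By the sparsification lemma, SETH implies that for every $\delta>0$ there is a $c$ such that satisfiability of CNF formulas with $N$ variables and at most $cN$ clauses cannot be decided in time $O(2^{(1-\delta)N})$~\cite{ip,ipz}.

The \emph{combinatorial clique conjecture} says that for no $k\ge3$ and $\epsilon>0$ can a combinatorial algorithm detect a $k$-clique in a $V$-vertex graph in time $O(V^{k-\epsilon})$~\cite{abv,vw}. As usual, ``combinatorial'' is an informal term that excludes fast matrix multiplication. The formal content of the bounds based on this conjecture is the reduction. All algorithms and reductions in this paper are combinatorial.

\subsection{Related Works}

Single regression trees are trained through aggregates over joins in LMFAO~\cite{lmfao}. The closest works on boosting are~\cite{csp} and~\cite{joinboost}, discussed above. The first term on the right of~\eqref{eq:cost} does not depend on the split. This familiar fact, used for example in~\cite{joinboost}, means that the sum of squared residuals sketched in~\cite{csp} is not needed to choose splits. Our Algorithm~1 records the resulting baseline, and we do not regard it as new. Other sketches over joins~\cite{jswy,heddes} give approximate answers. We know of no published lower bound for exact boosting over joins.

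Hierarchical queries mark the boundary of tractability in probabilistic databases~\cite{ds} and, in a variant, in dynamic query evaluation~\cite{bks}. We use their read-once factorization~\cite{oz}, a heavy--light partition in the style of~\cite{knoz}, and the standard way of embedding a graph in a non-hierarchical query. Our reductions from satisfiability use the split-and-list method of Williams~\cite{williams}. Embeddings of cliques in joins are studied in~\cite{fkz}. Hardness proofs that control the trajectory of a particular algorithm are known for the simplex method~\cite{disser} and the $k$-means method~\cite{rw}. Section~\ref{sec:steer} is in that spirit, but it needs a different construction, with linear overhead.

Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:lb} gives the steering construction, the lower bounds and the trichotomy.

\section{Exact Algorithms}\label{sec:alg}

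\subsection{All Acyclic Joins (Algorithm 1)}

Let $B_1,\dots,B_K$ be the boxes of the leaves of the finished trees and $c_1,\dots,c_K$ their values, so $K\le mL$. Then $r=y-\sum_tc_t\mathbf 1_{B_t}$. Consider a node with box $B$. To choose its split, it suffices to know the sums of $w$ and of $wr$ over $(\rho\Join J)\cap B$ for every table row $\rho$. Prefix sums in the order of each feature then give all scores, and the means of the children, in time $\tO(n)$.

The sums of $w$ and of $wy$ take two passes. What remains is the \emph{node query}
\begin{equation}\label{eq:query}
F(\rho)=\sum_{t=1}^Kc_t\,w\big((\rho\Join J)\cap B\cap B_t\big)\qquad\text{for every table row }\rho .
\end{equation}
Algorithm~1 answers it with one pass for each $t$.

\begin{theorem}\label{thm:general}
On every acyclic schema, Algorithm~1 solves exact boosting in time $\tO(n(mL)^2)$.
\end{theorem}
\begin{proof}
There are $O(mL)$ nodes, and each uses $O(mL)$ passes.
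\end{proof}

\subsection{Two Tables (Algorithm 2)}

A join of two tables is a disjoint union of products $X_k\times Y_k$, one for each value $k$ of the join columns. Write a box as $B=B'\times B''$ according to the two tables. Build a range tree on each $X_k$ and each $Y_k$. For a canonical subset $\alpha$ of $X_k$ and a canonical subset $\beta$ of $Y_k$, Algorithm~2 maintains
\[
D_k[\alpha,\beta]=\sum_{t:\ \alpha\in\dec(B_t')}c_t\,w(\beta\cap B_t'').
\]
The matrix $D_k$ can be as large as $X_k\times Y_k$, so a row of it is allocated only when it is first changed. The point is that a new leaf changes few rows of $D_k$, while a node query reads few columns.

To insert a leaf $t$, compute $w(\beta\cap B_t'')$ for every $\beta$, and add $c_t$ times this vector to the rows $\alpha\in\dec(B'_t)$. Do this for every $k$. To answer a node query at $\rho\in X_k$, return $0$ if $\rho\notin B'$, and otherwise return
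\begin{equation}\label{eq:two}
w(\rho)\sum_{\alpha\ni\rho}\ \sum_{\beta\in\dec(B'')}D_k[\alpha,\beta].
\end{equation}
A second copy of the structure, with the tables exchanged, handles the rows of the other table.

\begin{theorem}\label{thm:two}
On two tables with a constant number of features, Algorithm~2 solves exact boosting in time $\tO(n\cdot mL)$.
\end{theorem}
\begin{proof}
The row $\rho$ lies in exactly one member of $\dec(B_t')$ if $\rho\in B_t'$, and in none otherwise. The members of $\dec(B'')$ partition $Y_k\cap B''$. So~\eqref{eq:two} equals $w(\rho)\sum_{t:\rho\in B'_t}c_t\,w(Y_k\cap B''\cap B_t'')$, which is $F(\rho)$.

The canonical subsets of $Y_k$ have total size $\tO(|Y_k|)$, and an insertion changes $\tO(1)$ rows of $D_k$. Summing over $k$, an insertion takes time $\tO(n)$. Expression~\eqref{eq:two} has $\tO(1)$ terms, so a node query also takes time $\tO(n)$. There are $O(mL)$ operations of each kind.
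\end{proof}

A dimension table attached by a foreign key can be joined into the table that refers to it without increasing the number of rows. So Theorem~\ref{thm:two} also covers two fact tables with such dimension tables, with no restriction on which features a tree combines.

\subsection{Hierarchical Joins (Algorithm 3)}

For a hierarchical schema, $J$ is the value of a formula of constant depth whose gates are disjoint unions and Cartesian products (Lemma~\ref{lem:formula}). Its inputs are sets of table rows, each table row occurs in one input, and each product has at most $\tau$ factors.

Fix a parameter $\sigma\in[1,n]$. The \emph{size} of a subformula is the number of table rows in it. It is \emph{light} if its size is at most $\sigma$, and \emph{heavy} otherwise. Algorithm~3 evaluates every maximal light subformula to an explicit list of partial rows. It concatenates the lists that are children of the same union, and it regards each heavy input as a list. It builds a range tree on every list.

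To answer a node query, give each canonical subset a counter, initially zero, and do the following for each $t$.
\begin{enumerate}
\item Use the range trees to find, in each list, the weight of the partial rows that satisfy the constraints of $B\cap B_t$. Evaluate the formula on these numbers, adding at unions and multiplying at products. Call the results \emph{inner weights}.
\item Compute \emph{outer weights} from the top. The root has outer weight $1$. A child of a union inherits the outer weight of its parent. A child of a product gets the outer weight of its parent times the inner weights of its siblings.
\item In each list, add $c_t$ times its outer weight to the counters of $\dec(B\cap B_t)$.
\end{enumerate}
Finally, for each partial row $\xi$ in a list, add up the counters of the canonical subsets containing $\xi$ and multiply by $w(\xi)$. Add the result to $F(\rho)$ for each table row $\rho$ in $\xi$.

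\begin{theorem}\label{thm:hier}
On a hierarchical schema with $\tau$ tables and a constant number of features, exact boosting can be solved in time $\tO(n(mL)^{2-1/\tau})$.
\end{theorem}
\begin{proof}
If $\xi$ satisfies the constraints of $B\cap B_t$, then the rows of $J\cap B\cap B_t$ that extend $\xi$ have total weight $w(\xi)$ times the outer weight of its list. Each row of $\rho\Join J$ extends exactly one listed partial row that contains $\rho$. So Algorithm~3 computes~\eqref{eq:query}.

A light subformula of size $s$ yields at most $s^\tau\le s\sigma^{\tau-1}$ partial rows. Hence the lists have total length $O(n\sigma^{\tau-1})$ and can be built in time $\tO(n\sigma^{\tau-1})$. Subformulas at the same depth have no table row in common, so there are $O(n/\sigma)$ heavy ones. After concatenation, the formula therefore has $O(n/\sigma)$ gates and lists. A node query takes time $\tO(mL\cdot n/\sigma+n\sigma^{\tau-1})$.

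If $mL\le n^\tau$, choose $\sigma=(mL)^{1/\tau}$. Each of the $O(mL)$ nodes then costs $\tO(n(mL)^{1-1/\tau})$. If $mL>n^\tau$, compute $J$ and store the residuals. Each node then costs $\tO(n^\tau)$, and $n^\tau\le n(mL)^{1-1/\tau}$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Steering the Greedy Algorithm}\label{sec:steer}

Let $J_0$ be a collection of rows, called the \emph{payload}. Its labels are integers and its features take values in $\{0,\dots,M-1\}$. One feature $g$ is distinguished. A tree on the other features is \emph{proper} if each of its nodes is reached by some point with coordinates in $\{0,\dots,M-1\}$. The points reaching a node form a box, which has a lowest and a highest corner.

A \emph{program} is a sequence $R_1,\dots,R_s$ of proper complete binary trees of the same even depth $k$, with integer leaf values. Let $y_\ell=y-R_1-\dots-R_\ell$. We add \emph{control rows} that make boosting execute the program, using two rounds for each tree. Put
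\[
m=2s,\qquad h=k+3,\qquad G=4\cdot2^k .
\]
Let $\nu\ge128$ be a power of two that is at least $|J_0|$, at least $mh(G+1)$, and at least the absolute value of every payload label and every leaf value of the program. Put
\[
A=\nu^{10},\qquad\Lambda=\nu^5,\qquad\Delta=\nu^{-3}.
\]
Number the leaves of $R_\ell$ from left to right by \emph{ranks} $0,\dots,2^k-1$. Let $\lambda_\ell$ be the function equal to $A+\Lambda i$ on the leaf of rank $i$. The functions that the rounds are meant to subtract from the payload are
\[
P_{2\ell-1}=-\lambda_\ell,\qquad P_{2\ell}=\lambda_\ell+R_\ell .
\]

We add two features, the \emph{position} $z$ and the \emph{stamp} $z'$. For now weights and labels are rational, and we scale them to integers in Section~\ref{sec:lookup}. Every payload row gets $z=0$, $z'=m$ and weight $\omega=\nu^{-41}$. The control rows are as follows.
\begin{itemize}
\item \emph{Corner rows.} For each round $t$ and each leaf $B$ of $R_{\lceil t/2\rceil}$, there are four rows of weight $1$ with $z=(t-1)h+1$ and $z'=t$. Two lie at the lowest corner of $B$ and two at the highest. At each corner, one row has $g=-1$ and label $P_t(B)+\Delta$, and the other has $g=M$ and label $P_t(B)-\Delta$. So each round has $G$ corner rows.
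\item \emph{Guards.} For each round $t$, there is one row of weight $1$ and label $0$. It has $z'=0$, and on all other features it agrees with one corner row of round $t$.
\item \emph{Fillers.} At each position $j\in\{1,\dots,mh\}$ that has no corner rows, there is one row of weight $G$ and label $(-1)^jA$. Its other features are $0$.
\item \emph{Anchors.} There are two rows of weight $\nu^{40}$ and label $0$ at position $mh+1$. All other features equal $-2$ in the first and $M+m+1$ in the second.
\end{itemize}
The control rows other than the anchors have total weight at most $\nu$. Since $h$ is odd, the corner rows at position $j$ have labels close to $(-1)^jA$.

The positions form a queue. The root of each tree takes the next group of corner rows from it. The anchors make every other feature useless in the branch that holds the rest of the queue, and the fillers use up the depth of that branch. The guard ensures that the payload follows the corner rows, whose labels then dictate the splits.

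We write $\|\cdot\|$ for the weighted Euclidean norm on control rows. Given a function $r^*$ on the control rows of a node, let $\cost^*$ be the cost of a split computed from $r^*$ and the control rows alone. A side without control rows contributes zero.

\begin{lemma}\label{lem:stable}
Suppose that all residuals in a node are at most $2A$ in absolute value, and that $\|r-r^*\|\le E$ on its control rows. If $\pi$ is a split of minimum cost and $\pi'$ is any split, then
\[
\sqrt{\cost^*(\pi)}\le\sqrt{\cost^*(\pi')}+2E+4\nu^{-10}.
\]
\end{lemma}
\begin{proof}
On the control rows, the square root of the cost is the distance to the subspace of functions that are constant on each side. So replacing $r$ by $r^*$ changes it by at most $E$. Adding the payload cannot decrease the cost. It increases the cost by at most $\nu\omega(4A)^2=(4\nu^{-10})^2$, as one sees by keeping the means of the control rows, and using $0$ on a side that has none.
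\end{proof}

\begin{theorem}[Steering]\label{thm:steer}
Run greedy boosting on the payload and the control rows, with $m$ trees of depth $h$. Let ties be broken arbitrarily, and let every leaf value be within $\nu^{-30}$ of the exact mean. Then for each $\ell$, tree number $2\ell$ contains the splits of $R_\ell$, starting at the right child of the left child of the root. The node that corresponds to a leaf $B$ of $R_\ell$ is split on $g$, at a threshold $\theta$ that maximizes
\[
\sum_{x\in J_0\cap B,\ x_g<\theta}y_\ell(x).
\]
\end{theorem}

\begin{proof}
Before round $t$, call a control row \emph{spent} if its position is at most $(t-1)h$. Let $r_t$ be $0$ on spent rows and equal to the label on the other control rows. We maintain two invariants before round $t$:
\begin{enumerate}
\item[(a)] $\|r-r_t\|\le(t-1)\nu^{-8}$;
\item[(b)] on each payload row, $r$ is within $2(t-1)\Delta$ of $y-P_1-\dots-P_{t-1}$.
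\end{enumerate}
They hold for $t=1$. The error in (a) is always at most $\nu^{-7}$. Control weights are at least $1$, so this also bounds the error on each control row. The terms $\lambda_\ell$ in (b) cancel in pairs. It follows that all residuals are at most $2A$ in absolute value, so Lemma~\ref{lem:stable} applies. We now follow round $t$, with $\ell=\lceil t/2\rceil$.

\medskip\noindent\emph{Step 1: the rightmost path.}
Let $r^*=(-1)^jA$ on the unspent corner rows and fillers at position $j$, and let $r^*=0$ on all other control rows. Then
\[
\|r-r^*\|\le\sqrt\nu\,(\Lambda\nu/4+\nu+1)+1\le\nu^7/4 .
\]
Consider either the root, with $i=(t-1)h+1$, or a node that consists of all rows at positions at least $i$, where $(t-1)h+1<i\le th$. We claim that the chosen split is $z<i+1$.

We compare scores computed from $r^*$. A side that contains an anchor contributes at most $(\nu A)^2/\nu^{40}$. A split on a feature other than $z$ has an anchor on each side, because the anchors attain the two extreme values of that feature. For the split $z<j+1$, the right side contains the anchors. The weighted sum of $r^*$ on the left side is $0$ if $j<i$. It is $\pm GA$ if $j=i$. It is $0$ or $\pm GA$ if $j>i$, because the signs alternate. The control weight of the left side is an integer at most $\nu$, and it increases strictly with $j$. Hence the split $z<i+1$ beats every other split in $\cost^*$ by at least
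\[
\frac{G^2A^2}{\nu(\nu+1)}-\frac{2A^2}{\nu^{38}}\ge\frac{2A^2}{\nu^2}.
\]
Every $\cost^*$ is at most $\nu A^2$, so the square roots differ by at least $A/\nu^3=\nu^7$. Lemma~\ref{lem:stable} proves the claim.

So the root sends to the left the payload, the spent rows, and the corner rows and guard of round $t$. Each of the next $h-1$ nodes on the rightmost path cuts off one filler, which becomes a leaf. The rightmost leaf consists of the rows at positions above $th$.

\medskip\noindent\emph{Step 2: the left child of the root.}
Keep the same $r^*$. The split $z'<t$ has $\cost^*=0$. It sends the corner rows of round $t$ and the payload to the right, and all other rows to the left. If a split leaves a corner row of round $t$ on the same side as the guard or a spent row, then it has $\cost^*\ge A^2/2$, and Lemma~\ref{lem:stable} excludes it. The chosen split therefore separates the guard from the corner row that it copies. So it is on $z'$, with a threshold at most $t$, and it gives the same partition as $z'<t$. We do not need to know how the left side is split further.

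\medskip\noindent\emph{Step 3: the splits of $R_\ell$.}
Suppose that a node corresponds to an internal node $v$ of $R_\ell$. That is, it holds the payload rows in the box of $v$ and the round-$t$ corner rows of the $2D$ leaves below $v$, where $D\ge1$. There are $W=8D\le\nu$ such corner rows. Now take $r^*=(-1)^t\lambda_\ell$. Then $\|r-r^*\|\le\sqrt\nu(\nu+1)+1\le\nu^2/4$.

Consider any partition of these corner rows into parts of sizes $W_0,W_1$ with mean ranks $a_0,a_1$. Its $\cost^*$ is a constant minus $\Lambda^2\gamma$, where
\[
\gamma=\frac{W_0W_1}{W}(a_1-a_0)^2,
\]
and $\gamma=0$ if a part is empty. We have $|a_1-a_0|\le D$. To see this, spread each row uniformly over the unit interval centred at its rank. This preserves the means and gives the uniform distribution on an interval of length $2D$. For given part sizes, the two means are furthest apart when the parts are subintervals, and then they differ by $D$.

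The partition into the lower and upper halves of the ranks has $\gamma=WD^2/4$. If $W_0\ne W_1$, then $W_0W_1/W\le W/4-1/W$, so $\gamma$ is smaller by at least $1/\nu$. Any other partition with $W_0=W_1$ has $|a_1-a_0|\le D-4/W$, so $\gamma$ is smaller by at least $1$. Every $\cost^*$ is at most $W(2D\Lambda)^2\le\nu^3\Lambda^2/16$. Thus the square roots differ by at least $\Lambda/\nu^3=\nu^2$. The split of $v$ produces the two halves, so by Lemma~\ref{lem:stable} the chosen split produces them too.

Let the split of $v$ be $x_f<\theta$. On any feature other than $f$, some corner row of the left half agrees with some corner row of the right half. This is clear for $z$, $z'$ and $g$. For any other feature, both halves attain its minimum over the box of $v$. So the chosen split is on $f$. The left half has a row with $x_f=\theta-1$ and the right half has a row with $x_f=\theta$, so the threshold is $\theta$. By induction, all of $R_\ell$ is reproduced.

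\medskip\noindent\emph{Step 4: the last level.}
The node of a leaf $B$ has depth $h-1$. It holds $J_0\cap B$ and four corner rows. Take $r^*=r_t$, so $E\le\nu^{-7}$. Every split on $g$ has $\cost^*=0$. Every other split keeps together the two rows at each corner and has $\cost^*=4\Delta^2$. By Lemma~\ref{lem:stable}, the chosen split is on $g$.

Let $\mu_0$ and $\mu_1$ be the mean residuals of the corner rows with $g=-1$ and $g=M$, respectively. Then $\mu_0-\mu_1\ge\Delta$, and $\bar\mu=(\mu_0+\mu_1)/2$ is within $\nu^{-7}$ of $P_t(B)$. If side $i$ receives the payload rows $X$, its squared error is that of its two corner rows plus
\[
\omega\sum_{x\in X}(r(x)-\mu_i)^2-\frac{\big(\omega\sum_{x\in X}(r(x)-\mu_i)\big)^2}{2+\omega|X|}.
\]
The fraction is at most $(4A\nu\omega)^2/2=8\nu^{-60}$. Adding the two sides, the cost of the threshold $\theta$ is
\[
C-2\omega(\mu_0-\mu_1)\sum_{x\in J_0\cap B,\ x_g<\theta}(r(x)-\bar\mu)-\chi(\theta),
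\qquad0\le\chi(\theta)\le16\nu^{-60},
\]
where $C$ does not depend on $\theta$.

Let $t=2\ell$. We have $y-P_1-\dots-P_t=y_\ell$, so by (b) each term $r(x)-\bar\mu$ is within $2\nu\Delta$ of $y_\ell(x)$. The sum is therefore within $2/\nu$ of the integer in the statement of the theorem. A threshold that does not maximize this integer costs more than one that does, by at least
\[
2\omega\Delta(1-4/\nu)-16\nu^{-60}\ge\nu^{-44}-16\nu^{-60}>0 .
\]
This proves the claim about $\theta$.

\medskip\noindent\emph{Step 5: the invariants.}
Every leaf contains control rows. The leaves that contain payload rows have control weight $2$, so the payload moves their means by at most $4A\nu\omega/2=2\nu^{-30}$. Thus every leaf value is within $3\nu^{-30}$ of the mean of its control rows. In particular, the tree is within $\Delta+\nu^{-7}+3\nu^{-30}\le2\Delta$ of $P_t$ on the payload. This gives (b).

Let $\Pi$ be the orthogonal projection that replaces a function on the control rows by its mean on each leaf. The total control weight is at most $3\nu^{40}$. So the new residual is $(I-\Pi)r$ up to an error of norm at most $6\nu^{-10}$. The function $r_t$ is constant on every leaf except the rightmost one, and $r_{t+1}$ vanishes on all those leaves. On the rightmost leaf, $r_t=r_{t+1}$. Its weighted sum there is at most $2A\nu$ in absolute value, and the leaf has weight at least $\nu^{40}$. Hence
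\[
\|(I-\Pi)r_t-r_{t+1}\|\le2A\nu/\nu^{20}=2\nu^{-9}.
\]
Since $I-\Pi$ does not increase norms, the error in (a) grows by at most $2\nu^{-9}+6\nu^{-10}\le\nu^{-8}$.
\end{proof}

\subsection{Reducing a Lookup Problem to Boosting}\label{sec:lookup}

All four lower bounds pass through the following problem, which does not mention trees.

\begin{definition}[Lookup]
The input is an unweighted join $J$ with integer labels and nonnegative integer features. The features are a tuple $u$, a tuple $q$, and a single feature $g$, and both tuples have length at most a constant $p$. We are also given a set $U$ of at most $K$ values of $u$ with integer coefficients $c(u)$, a set $Q$ of at most $K$ values of $q$, and an integer $Z\ge1$. We put $c(u)=0$ outside $U$. We assume that $K=O(n)$ and that all numbers have $O(\log n)$ bits. The question is whether, for some $q\in Q$ and some $\theta$,
\begin{equation}\label{eq:lookup}
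\sum_{x\in J:\ x_q=q,\ x_g<\theta}\big(y(x)+c(x_u)\big)\ge Z .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:pack}
For any $\kappa\ge1$ distinct points of $\{0,\dots,M-1\}^p$, one can construct in time $\tO(\kappa)$ a proper tree of depth at most $\log_2\kappa+4p$ in which each of these points is the entire box of a leaf.
\end{lemma}
\begin{proof}
Let the first coordinate take the values $v_1<v_2<\cdots$ on $\kappa_1,\kappa_2,\dots$ of the points. The alphabetic code of Gilbert and Moore~\cite{gm} gives a binary search tree with one leaf for each $v_i$, at depth at most $\log_2(\kappa/\kappa_i)+2$. At most two more splits shrink the interval of that leaf to $\{v_i\}$. Recurse on its $\kappa_i$ points and the remaining coordinates. The logarithms telescope.
\end{proof}

\begin{theorem}\label{thm:reduce}
Fix a connected schema with at least two tables, and let $m$ be any multiple of $4$ with $4\le m\le4K$. A Lookup instance can be transformed in time $\tO(n)$ into a weighted boosting instance on the same schema, with $O(n)$ rows per table, three more features, $m$ trees, and $mL=O(K)$. The answer can be read in time $\tO(n)$ from the splits of any greedy run. Only $O(K)$ rows of the new join have weight other than $1$. Their weights are powers of two, and each has its own value in the join columns.
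\end{theorem}
\begin{proof}
We can add any single row to the join by adding one row to each table, with the same fresh value in all join columns. Since the schema is connected, these table rows join only with each other.

Double all labels and increase $g$ by $2$. For each $q\in Q$, add two \emph{sentinel} rows with this value of $q$ and with a value of $u$ outside $U$. One has $g=0$ and label $2Z-1$, and the other has $g=1$ and label $-(2Z-1)$. Add a padding feature that is $0$ on all rows. This is the payload $J_0$.

Let $\kappa=\lceil4K/m\rceil$, and let $k$ be the least even integer that is at least $\log_2\kappa+4p$. Choose $M\ge2^k$ larger than all feature values, including those in $U$ and $Q$. Divide each of $U$ and $Q$ into $m/4$ groups of at most $\kappa$ points, and apply Lemma~\ref{lem:pack} to each group. An empty group gives a single leaf. Give the leaf of $u\in U$ the value $-2c(u)$, and give all other leaves the value $0$. Complete every tree to depth $k$ by bisecting the padding feature, keeping the values. The program consists of the trees for $U$ followed by the trees for $Q$.

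Add the control rows of Section~\ref{sec:steer}. We have $L=2^{k+3}=O(\kappa)$, so there are $O(mL)=O(K)$ of them, and we can take $\nu=n^{O(1)}$. Multiply all weights by $\nu^{41}$ and all labels by $\nu^{30}$. All entries become integers with $O(\log n)$ bits, the payload gets weight $1$, and the other weights are powers of two. Rounding a leaf value to an integer is an error of less than $\nu^{-30}$ in the original scale, so Theorem~\ref{thm:steer} applies.

Let $q\in Q$, and let $R_\ell$ be its tree. One leaf $B$ of $R_\ell$ contains exactly the payload rows with $x_q=q$. On the original rows, $y_\ell=2(y+c)$. So the quantity maximized in Theorem~\ref{thm:steer} is $0$ at $\theta=0$ and $2Z-1$ at $\theta=1$. At larger thresholds it runs through twice the sums in~\eqref{eq:lookup}. The greedy run therefore chooses $\theta=1$ at $B$ exactly when~\eqref{eq:lookup} fails for this $q$ and all thresholds.
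\end{proof}

The parameter $m$ is free in this theorem, and $m=4K$ makes $L$ a constant. This is why the lower bounds below hold for every trade-off between $m$ and $L$. In the reductions, labels and features that are not mentioned are $0$.

Any connected schema can imitate a join of all its tables on a single \emph{key}: in each table row, give all join columns the value of the key. A table that a reduction does not need gets one row for each key.

\subsection{Lower Bounds for All Algorithms}

\begin{theorem}\label{thm:seth2}
Assume SETH. For every $\epsilon>0$ and every integer $a\ge2$ there are constants $\tau_0$ and $d$ with the following property. On no connected schema with at least $\tau_0$ tables can exact boosting with $d$ features be solved in time $\tO(n(mL)^{2-\epsilon}+(mL)^a)$, even when all weights are $1$.
\end{theorem}
\begin{proof}
We may assume $\epsilon\le1$. Let $c$ be the clause density given by SETH for $\delta=\epsilon/(2a+5)$. Take a formula with $N=(a+2)b$ variables and at most $cN$ clauses, and put $K=2^b$. Divide the variables into groups of sizes $ab$, $b$ and $b$. Divide the clauses into $p=\lceil4c(a+2)/\epsilon\rceil$ blocks of at most $\epsilon b/4+1$ clauses each.

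The keys are the assignments to the first group. For $i\le p$, table $T_i$ has features $u_i$ and $q_i$, which encode subsets of block $i$. It has the row $(\mathit{key},u_i,q_i)$ if every clause of block $i$ is satisfied by the key or belongs to $u_i\cup q_i$. Thus $n=O(K^{a+\epsilon/2})$.

For each assignment to the second group, put into $U$ the tuple of the sets of clauses that it satisfies in the $p$ blocks. Every member of $U$ has coefficient $1$. Form $Q$ from the third group in the same way, and let $Z=1$. The join has a row with $x_u\in U$ and $x_q\in Q$ exactly when the formula is satisfiable. So Lookup decides satisfiability.

Apply Theorem~\ref{thm:reduce}. The payload has at most $n^p+2K$ rows, however many unused tables there are. So for large $K$ every weight is a power of two that is at most $K^{p'}$, where $p'$ depends only on $a$ and $p$. Let $\tau_0=p+p'$. Write each weight as a product of $p'$ integers that are at most $K$. Replace the weight by repeating the corresponding rows of $p'$ unused tables these numbers of times. This adds $O(K^2)=O(K^a)$ table rows and does not change the possible greedy runs.

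An algorithm with the stated running time would now decide satisfiability in time $\tO(K^{a+2-\epsilon/2})$. This is $O(2^{(1-\delta)N})$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:seth1}
Assume SETH, and fix a connected schema with at least two tables. For no $\epsilon>0$ and integer $a\ge1$ can exact boosting with weights and six features be solved in time $\tO(n(mL)^{1-\epsilon}+(mL)^a)$.
\end{theorem}
\begin{proof}
We may assume $\epsilon\le1$. Take a formula with $N=(a+1)b$ variables and $O(N)$ clauses, and put $K=2^b$. Divide the variables into groups of sizes $ab$ and $b$. The keys are the clauses and one extra key $*$.

Table $T_1$ has columns $(\mathit{key},g,y)$. For the $i$-th assignment to the first group, it has the rows $(*,2i,1)$ and $(*,2i+1,-1)$. It also has the rows $(C,2i,-1)$ and $(C,2i+1,1)$ for every clause $C$ that this assignment does not satisfy. Table $T_2$ has columns $(\mathit{key},q)$. For each assignment $q$ to the second group, it has the row $(*,q)$, and the row $(C,q)$ for every clause $C$ that $q$ does not satisfy. Let $Q$ contain all these $q$, let $U$ be empty, and let $Z=1$.

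For even $\theta$, the sum in~\eqref{eq:lookup} is $0$. For $\theta=2i+1$, it is $1$ minus the number of clauses satisfied by neither assignment. So Lookup decides satisfiability. Since $n=\tO(K^a)$, Theorem~\ref{thm:reduce} and the assumed algorithm would give time $\tO(K^{a+1-\epsilon})$ for every clause density, contradicting SETH.
\end{proof}

\subsection{Lower Bounds for Combinatorial Algorithms}

\begin{theorem}\label{thm:nonhier}
Fix a connected schema that is not hierarchical, and let $0<\epsilon\le1$. An algorithm for exact boosting with weights and eight features that runs in time $\tO(n(mL)^{2-\epsilon})$ yields, by a combinatorial reduction, triangle detection in time $\tO(V^{3-\epsilon/2})$.
\end{theorem}
\begin{proof}
There are join columns $X$ and $Y$ such that some table $T_1$ contains $X$ but not $Y$, some table $T_2$ contains $Y$ but not $X$, and some table contains both. Identify the vertices of the graph with $[K]\times[K]$, where $V=K^2$. The values of $X$ and $Y$ are vertices, and all other join columns are $0$.

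Every table that contains both $X$ and $Y$ lists the ordered pairs of adjacent vertices. Table $T_1$ lists the triples $(X,u_1,q_1)$ such that $X$ is adjacent to the vertex $(u_1,q_1)$. Table $T_2$ lists the triples $(Y,u_2,q_2)$ such that $Y$ is adjacent to $(u_2,q_2)$. Any other table lists all vertices if it contains one of $X,Y$, and has one row if it contains neither. So $n\le K^4$.

Let $U$ and $Q$ both be $\{(i,i):i\in[K]\}$, with all coefficients $1$, and let $Z=1$. A row of the join has $x_u\in U$ and $x_q\in Q$ exactly when $(u_1,q_1)=(u_2,q_2)$. This vertex then forms a triangle with $X$ and $Y$, and every triangle gives such a row. By Theorem~\ref{thm:reduce}, the total time is $\tO(K^{6-\epsilon})$.
\end{proof}

The last reduction has only three tables and a single key at its disposal. It makes up for this by using the maximization over thresholds to search through four vertices of a clique.

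\begin{theorem}\label{thm:three}
Fix a connected schema with at least three tables, and let $0<\epsilon\le1$. An algorithm for exact boosting with weights and nine features that runs in time $\tO(n(mL)^{5/4-\epsilon})$ yields, by a combinatorial reduction, $9$-clique detection in time $\tO(V^{9-4\epsilon})$.
\end{theorem}
\begin{proof}
The keys are the vertices $k$ of the graph. A \emph{token} is either a vertex $v$ or a triple $(i,j,v)$, where $i\in\{1,2,3\}$, $j\in\{2,3\}$ and $v$ is a vertex. There are $7V$ tokens.

Table $T_1$ has columns $(\mathit{key},u_1,g)$. Number the pairs $(k,a)$ in which $a=(a_1,a_2,a_3)$ forms a $4$-clique with $k$. The pair with number $t$ gives the rows $(k,(a,+),2t)$ and $(k,(a,-),2t+1)$.

For $j\in\{2,3\}$, table $T_j$ has columns $(\mathit{key},u_j,q_j)$. It has the row $(k,e,b)$ if $b$ is a pair of vertices that forms a triangle with $k$, and the token $e$ is one of the following:
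\begin{itemize}
\item a vertex adjacent to $k$ and to both vertices of $b$;
\item a triple $(i,j,v)$ with $v$ adjacent to both vertices of $b$;
\item a triple $(i,j',v)$ with $j'\ne j$.
\end{itemize}

For every triple $a$ of vertices, $U$ contains $((a,\pm),v,v)$ with coefficient $\pm1$ for each vertex $v$ adjacent to all of $a$. It also contains $((a,\pm),e,e)$ with coefficient $\pm V$ for each of the six tokens $e=(i,j,a_i)$. The set $Q$ consists of the pairs $(b_2,b_3)$ whose four vertices form a clique. The tables, $U$ and $Q$ all have size $O(V^4)$.

Fix $(b_2,b_3)\in Q$. The contributions of the two rows of a pair $(k,a)$ to~\eqref{eq:lookup} cancel. So every sum in~\eqref{eq:lookup} is either $0$ or the contribution of a single row $(k,(a,+),2t)$, and each such contribution occurs. It is $0$ unless $k$ is adjacent to all of $b_2$ and $b_3$. In that case it equals
\[
\#\{v: v\text{ is adjacent to all of }k,a,b_2,b_3\}
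+V\cdot\#\{(i,j):a_i\text{ is adjacent to both vertices of }b_j\}.
\]
The first count is at most $V$. So the total reaches $Z=6V+1$ exactly when the second count is $6$ and the first is positive. This says that $k,a,b_2,b_3$ and some vertex $v$ form a $9$-clique. By Theorem~\ref{thm:reduce}, the total time is $\tO(V^4\cdot V^{5-4\epsilon})$.
\end{proof}

\begin{corollary}[Trichotomy]
For a connected acyclic schema with $\tau\ge2$ tables, let $e^*$ be the infimum of all $e$ such that, for every constant number of features, a combinatorial algorithm solves exact boosting with weights in time $\tO(n(mL)^e)$. Assume SETH and the combinatorial clique conjecture.
\begin{enumerate}
\item If $\tau=2$, then $e^*=1$.
\item If $\tau\ge3$ and the schema is hierarchical, then $5/4\le e^*\le2-1/\tau$.
\item If the schema is not hierarchical, then $e^*=2$.
\end{enumerate}
SETH is used only for the lower bound in the first case.
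\end{corollary}
\begin{proof}
The first case follows from Theorems~\ref{thm:two} and~\ref{thm:seth1}, the second from Theorems~\ref{thm:hier} and~\ref{thm:three}, and the third from Theorems~\ref{thm:general} and~\ref{thm:nonhier}.
\end{proof}

\appendix
\section{Database Background}\label{app}

\begin{definition}[Acyclic Schema]
A schema is \emph{acyclic} if its tables can be arranged as the nodes of a tree so that, for each join column, the tables containing it form a connected subtree.
\end{definition}

For example, any number of tables joined on one common column form a hierarchical schema. The path $T_1(X)\Join T_2(X,Y)\Join T_3(Y)$ is acyclic but not hierarchical. The following factorization is standard~\cite{oz}, and we include a proof for completeness.

\begin{lemma}\label{lem:formula}
For a hierarchical schema, one can construct in time $\tO(n)$ a formula of constant depth whose value is $J$. Its gates are disjoint unions and Cartesian products with at most $\tau$ factors. Each input is a set of rows of one table, and each table row occurs in exactly one input.
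\end{lemma}
\begin{proof}
We recurse on a set of tables in which some join columns have been fixed to values. A single table is an input. If the unfixed join columns do not connect the tables, take the product of the formulas of the connected components.

Otherwise, choose an unfixed join column $X$ whose set of tables is maximal. It occurs in all the tables. If it did not, connectivity would give an unfixed column that occurs both in a table with $X$ and in a table without $X$. Since the schema is hierarchical, its set of tables would strictly contain that of $X$. Now partition the rows of all the tables by their value of $X$, and take the union of the formulas of the parts.

Each step fixes a column or reduces the number of tables, so the depth is constant. Each step passes every table row to exactly one child, and each level can be built by sorting.
\end{proof}

\end{document}
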